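# A short convergence proof for a primal-dual potential reduction method for matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem on which the potential reduction method of Vandenberghe and Boyd rests: at every strictly feasible primal-dual pair, and for every weight $\nu\ge1$ in the potential function, the scaled Newton direction has norm at least $0.35$. The proof uses the orthogonality of the primal and dual least-squares residuals, two expansions of a square, and the Cauchy–Schwarz inequality. It needs no logarithmic estimates, auxiliary feasible points, scaling point, or eigenvalue lemma. The constant obtained is $1/\sqrt5>0.44$.

We also derive the consequences for the algorithm. From a sufficiently centered, strictly feasible pair, and with fixed parameters, $O(\sqrt n)$ iterations reduce the duality gap by any fixed factor, even with truncated conjugate gradient directions. For $L$ Lyapunov inequalities of size $m$, one of which has an invertible Lyapunov operator, this takes $O(m^{5.5}L^{1.5})$ operations.

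**Key words:** semidefinite programming, potential reduction, linear matrix inequalities.

## 1 Introduction

### 1.1 Motivation

Vandenberghe and Boyd [10] solve problems with linear matrix inequalities by decreasing a primal-dual potential function. Their method accepts any feasible direction along which the slope of the potential, measured in the local norm, is at least a constant $\theta$. This freedom allows the direction to be computed approximately, by an iterative method that exploits the structure of the problem.

Once such a direction is available, the analysis is routine. The difficulty is to show that one always exists. This is Theorem 3 of [10], and our purpose is to prove it by a direct calculation.

### 1.2 The argument in brief

The largest slope is $\eta=(\|U\|^2+\|V\|^2)^{1/2}$, where $U$ and $V$ are the scaled primal and dual Newton directions at the current pair $X,Z$. Let $M$ be a suitable multiple of $X^{1/2}Z^{1/2}$, and put $N=M^{-T}$ and $G=M-N$. The whole proof consists of the inequalities

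$$
\frac12\;\le\;\|G\|^2\;\le\;\|UN\|^2+\|NV\|^2\;\le\;\eta^2\left(2+\|G\|^2\right). \tag{1}
$$

The first is Cauchy–Schwarz. The second holds because $G-UN$ and $G-NV$ are orthogonal. The third comes from expanding $\|UG\|^2$ and $\|GV\|^2$. Together they give $\eta^2\ge1/5$.

### 1.3 A brief overview of earlier work

The potential function is due to Tanabe and to Todd and Ye; see the survey [9]. The algorithm of [10] extends a linear programming method of Gonzaga and Todd [4], within the theory of Nesterov and Nemirovsky [7].

We know two earlier routes to the bound on $\eta$. The proof in [10, §A.2] is by contradiction. It constructs a second strictly feasible pair from the Newton directions, applies upper and lower log-determinant estimates to three primal-dual pairs, and ends with a cubic bound on the logarithm.

A shorter route can be assembled from the work of Nesterov and Todd [8]. One finds a scaling that takes $X$ and $Z$ to the same matrix, constructs a different search direction in the scaled space, and compares the scaled norm with the local norm. One then applies a lemma of Kojima, Mizuno and Yoshise [5], which in our notation says that $\sigma_{\min}(M)\|G\|\ge\sqrt3/2$. This yields $\eta\ge\sqrt3/2$.

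Our proof owes something to both. Orthogonality of the residuals is already used in [10], to relate four duality gaps. The matrix $G$ and the nonsymmetric scaling that goes with it appear in the analysis of other search directions by Kojima, Shindoh and Hara [6]. The last inequality in (1) is a crude relative of the lemma in [5], and of known comparisons between proximity measures (see [1, Proposition 3.5]).

Our contribution is the observation that, in this scaling, the two residuals are simply $G-UN$ and $G-NV$. No second feasible pair, scaling point or comparison direction then has to be constructed, and the crude inequality suffices. The remaining arguments are standard and follow [10]. They are included to make the analysis complete.

### 1.4 Outline

Section 2 states the algorithm and its convergence theorems. Section 3 treats approximate directions, and section 4 counts operations for Lyapunov inequalities. Section 5 shows how to improve the constant. The proof of (1) is in §A.1 of the appendix.

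### 1.5 Notation

- $\mathcal S$ is the space of symmetric $n\times n$ matrices with a fixed block-diagonal pattern, possibly a single block. For a subspace $\mathcal L\subseteq\mathcal S$, the complement $\mathcal L^\perp$ is taken in $\mathcal S$.
- $X\ge0$ and $X>0$ mean positive semidefinite and positive definite. $X^{1/2}$ is the positive definite square root of $X>0$.
- For square matrices, symmetric or not, $\langle A,B\rangle=\mathbf{Tr}\,A^TB$ and $\|A\|^2=\langle A,A\rangle$. By Cauchy–Schwarz, $\|AB\|\le\|A\|\,\|B\|$.
- $X\oplus Z$ is the block-diagonal matrix with blocks $X$ and $Z$.

## 2 Algorithm and convergence theorems

### 2.1 Conic formulation

Given $C,D\in\mathcal S$ and a subspace $\mathcal L\subseteq\mathcal S$, the primal and dual problems are

$$
\min\{\langle C,X\rangle \mid X\in\mathcal L+D,\ X\ge0\},\qquad
\min\{\langle D,Z\rangle \mid Z\in\mathcal L^\perp+C,\ Z\ge0\}.
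$$

The *duality gap* of a feasible pair is $\langle X,Z\rangle$. The pair is *strictly feasible* if $X>0$ and $Z>0$.

**Assumption 1** *A strictly feasible starting pair $X^{(0)},Z^{(0)}$ is available.*

We write $W=X\oplus Z$. The *feasible directions* are the matrices $\delta W=\delta X\oplus\delta Z\in\mathcal L\oplus\mathcal L^\perp$.

### 2.2 Potential function

Fix $\nu\ge1$ and put $\bar n=n+\nu\sqrt n$. The potential of a strictly feasible pair is

$$
\phi(W)=\bar n\log\langle X,Z\rangle-\log\det W-n\log n
=\nu\sqrt n\log\langle X,Z\rangle+\psi(W).
$$

The second equality defines $\psi$, the deviation from centrality. The arithmetic-geometric mean inequality for the eigenvalues of $X^{1/2}ZX^{1/2}$ gives $\psi\ge0$.

With $\rho=\bar n/\langle X,Z\rangle$, the gradient is

$$
\nabla\phi(W)=(\rho Z-X^{-1})\oplus(\rho X-Z^{-1}).
$$

(In [10], $\rho C$ and $\rho D$ stand in place of $\rho Z$ and $\rho X$. The difference is orthogonal to all feasible directions, so it changes none of the slopes or projections below.) The scaled gradient and the space of scaled feasible directions are

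$$
\Gamma=W^{1/2}\nabla\phi(W)W^{1/2}=(\rho X^{1/2}ZX^{1/2}-I)\oplus(\rho Z^{1/2}XZ^{1/2}-I), \tag{2}
$$

$$
\mathcal T=X^{-1/2}\mathcal LX^{-1/2}\;\oplus\;Z^{-1/2}\mathcal L^\perp Z^{-1/2}.
$$

The *slope* of a nonzero feasible direction is

$$
r(\delta W)=\frac{\langle\delta W,\nabla\phi(W)\rangle}{\|W^{-1/2}\delta W\,W^{-1/2}\|}
=\frac{\langle H,\Gamma\rangle}{\|H\|},\qquad H=W^{-1/2}\delta W\,W^{-1/2}\in\mathcal T. \tag{3}
$$

### 2.3 Algorithm

A fixed decrease of $\phi$ per iteration gives the iteration bound.

**Theorem 1** *Let $W^{(0)},W^{(1)},\dots$ be strictly feasible, and suppose that each step lowers $\phi$ by at least $\delta>0$. If $0<\epsilon<1$ and*

$$
k\ge\frac{\nu\sqrt n\log(1/\epsilon)+\psi(W^{(0)})}{\delta}, \tag{4}
$$

*then $\langle X^{(k)},Z^{(k)}\rangle\le\epsilon\langle X^{(0)},Z^{(0)}\rangle$, with strict inequality if (4) is strict.*

**Proof.** Since $\psi\ge0$,

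$$
\nu\sqrt n\log\langle X^{(k)},Z^{(k)}\rangle\le\phi(W^{(k)})\le\nu\sqrt n\log\langle X^{(0)},Z^{(0)}\rangle+\psi(W^{(0)})-k\delta.\qquad\square
$$

(Theorem 2 of [10] states a strict conclusion even when (4) is an equality. In that boundary case the conclusion can be an equality too: take $n=1$, so that $\psi=0$, and steps that lower $\phi$ by exactly $\delta$.)

Choose $0<\theta\le1/\sqrt5$ and let $\delta=\theta-\log(1+\theta)$. This includes the range $0<\theta\le0.35$ allowed in [10].

> **Primal-dual algorithm** [10]
>
> Starting from $W^{(0)}$, repeat the following until the gap is small enough.
>
> 1. *Direction.* Choose any feasible direction $\delta W$ with $r(\delta W)\ge\theta$.
> 2. *Step lengths.* Choose $p,q$ so that $W_+=(X-p\,\delta X)\oplus(Z-q\,\delta Z)$ satisfies $W_+>0$ and $\phi(W_+)\le\phi(W)-\delta$.
> 3. *Update.* Replace $W$ by $W_+$.

It remains to show that steps 1 and 2 can always be carried out. Let $U\oplus V$ be the orthogonal projection of $\Gamma$ on $\mathcal T$. The *Newton direction* is $\delta W^N=W^{1/2}(U\oplus V)W^{1/2}$. The following is the main theorem.

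**Theorem 2** *For every $\nu\ge1$ and every strictly feasible $W$,*

$$
\max_{0\ne\delta W\in\mathcal L\oplus\mathcal L^\perp}r(\delta W)=r(\delta W^N)=\left\|W^{-1/2}\delta W^NW^{-1/2}\right\|\ge\frac1{\sqrt5}.
$$

For step 2 there is an explicit choice.

**Theorem 3** *Let $W$ be strictly feasible, and let $\delta W$ be a feasible direction with $r(\delta W)\ge\theta>0$. The step lengths*

$$
p=q=\frac{\theta}{(1+\theta)\,\|W^{-1/2}\delta W\,W^{-1/2}\|}
$$

*give $W_+>0$ and $\phi(W_+)\le\phi(W)-\theta+\log(1+\theta)$.*

Both theorems are proved in the appendix. It follows that the algorithm is well defined and obeys the bound (4), whichever admissible directions and step lengths it uses.

## 3 Search directions from conjugate gradients

Let $\mathcal A$ be an injective linear map from a Euclidean space onto $\mathcal T$. Apply the conjugate gradient method, in exact arithmetic and with $y_0=0$, to $\mathcal A^*\mathcal Ay=\mathcal A^*\Gamma$. We use three textbook properties [3, §10.2].

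- The iterate $y_k$ minimizes $\|\mathcal Ay-\Gamma\|$ over $\mathcal K_k=\operatorname{span}\{(\mathcal A^*\mathcal A)^j\mathcal A^*\Gamma\mid 0\le j<k\}$.
- The increments $\mathcal A(y_i-y_{i-1})$ are mutually orthogonal.
- If $\mathcal A^*\mathcal A-I$ has rank $d$, the solution is reached in at most $d+1$ steps.

**Theorem 4** *For $k\ge1$, the direction $\delta W_k=W^{1/2}(\mathcal Ay_k)W^{1/2}$ is feasible and nonzero, and*

$$
r(\delta W_k)=\|\mathcal Ay_k\|=\Big(\sum_{i=1}^k\|\mathcal A(y_i-y_{i-1})\|^2\Big)^{1/2}.
$$

**Proof.** The matrix $\mathcal Ay_k$ is the projection of $\Gamma$ on $\mathcal A\mathcal K_k\subseteq\mathcal T$. Hence $\delta W_k$ is feasible and $\langle\mathcal Ay_k,\Gamma\rangle=\|\mathcal Ay_k\|^2$. The projection is nonzero because $\langle\mathcal A\mathcal A^*\Gamma,\Gamma\rangle=\|\mathcal A^*\Gamma\|^2$, which is positive by Theorem 2. The last equality is Pythagoras' theorem. $\square$

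The slope is therefore known at each step and rises to $r(\delta W^N)\ge\theta$. The inner iteration may be stopped at any time after the slope reaches $\theta$, and (4) remains valid.

## 4 Operation count for Lyapunov inequalities

Consider the problem

$$
\min\mathbf{Tr}\,EP,\qquad \mathcal F_k(P)+D_k\ge0,\quad k=1,\dots,L,
$$

where $\mathcal F_k(P)=A_kPB_k+B_k^TPA_k^T$, all matrices are $m\times m$, and $E$, $P$, $D_k$ are symmetric. As in [10], we assume that one of the operators, say $\mathcal F_L$, is invertible. We also follow [10] in charging $O(m^3)$ operations for a matrix square root, and for solving a generalized Sylvester equation such as $\mathcal F_L(P)=Y$ or its adjoint [2].

This is a conic problem with $L$ blocks and $n=mL$. The subspace $\mathcal L$ is the range of $P\mapsto\bigoplus_k\mathcal F_k(P)$. We take $D=\bigoplus_kD_k$, and any $C=\bigoplus_k C_k\in\mathcal S$ with $\sum_k\mathcal F_k^*(C_k)=E$.

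The primal part of $\mathcal T$ is the range of the injective map

$$
\mathcal A_pP=\bigoplus_{k=1}^LX_k^{-1/2}\mathcal F_k(P)X_k^{-1/2}.
$$

The dual part consists of the matrices $\bigoplus_kY_k\in\mathcal S$ with $\sum_k\mathcal F_k^*(Z_k^{1/2}Y_kZ_k^{1/2})=0$. This equation determines $Y_L$ as a linear function $\mathcal JY$ of $Y=Y_1\oplus\dots\oplus Y_{L-1}$. We may therefore take

$$
\mathcal A(P,Y)=\mathcal A_pP\oplus Y\oplus\mathcal JY,\qquad\text{so that}\qquad
\mathcal A^*\mathcal A=\mathcal A_p^*\mathcal A_p\oplus(I+\mathcal J^*\mathcal J).
$$

Both $P$ and $\mathcal JY$ lie in a space of dimension $m(m+1)/2$. Hence $\mathcal A^*\mathcal A-I$ has rank at most $m(m+1)$, and the conjugate gradient method ends in $O(m^2)$ steps. One application of $\mathcal A$ or $\mathcal A^*$ takes $O(L)$ matrix products and one Sylvester solve, or $O(m^3L)$ operations. With the step lengths of Theorem 3, an outer iteration thus costs $O(m^5L)$.

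Now fix $\nu$ and $\theta$, and suppose that $\psi(W^{(0)})=O(\sqrt{mL})$. By (4), reducing the gap to a fraction $\epsilon\le1/2$ of its initial value takes

$$
O\!\left(m^{5.5}L^{1.5}\log(1/\epsilon)\right)
$$

operations. This is the worst-case bound of [10].

## 5 Conclusions

### 5.1 A larger constant

The constant $1/\sqrt5$ comes from the shortest form of the argument. A small change recovers the constant $\sqrt3/2$ of [5, 8]. The change is a matrix form of the calculation behind the lemma in [5], and nothing else in this paper depends on it.

In the notation of §A.1, let $\kappa=n/\bar n$ and $K=N-\kappa M$. Since $\langle UM,UN\rangle=\|U\|^2$,

$$
\|UK\|^2+\kappa\|U\|^2=\tfrac34\|UN\|^2+\left\|\kappa UM-\tfrac12UN\right\|^2\ge\tfrac34\|UN\|^2,
$$

and likewise $\|KV\|^2+\kappa\|V\|^2\ge\frac34\|NV\|^2$. From $\|M\|^2=\bar n$ and $\langle M,N\rangle=n$ we get $\|G\|^2=\|K\|^2+\nu^2\kappa$. The middle inequality of (1) now gives

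$$
\tfrac34\|G\|^2\le\eta^2\left(\|K\|^2+\kappa\right)\le\eta^2\|G\|^2.
$$

Thus $\eta\ge\sqrt3/2$, and the algorithm may use any $\theta\in(0,\sqrt3/2]$.

### 5.2 Scope

The worst-case analysis of [10] for matrix inequalities reduces to (1) and the usual estimate for a damped step. The proof of (1) relies on matrix multiplication, so it does not cover the extension to general cones sketched in [10, §7.3]. We make no claim about the average-case behavior observed experimentally in [10].

## A Proofs

### A.1 Proof of Theorem 2

Put $\eta^2=\|U\|^2+\|V\|^2$ and

$$
M=\rho^{1/2}X^{1/2}Z^{1/2},\qquad N=\rho^{-1/2}X^{-1/2}Z^{-1/2},\qquad G=M-N.
$$

Then $M^TN=NM^T=I$ and $\|M\|^2=\rho\langle X,Z\rangle=n+\nu\sqrt n$. We verify the three inequalities in (1).

*First inequality.* We have $\langle G,M\rangle=\|M\|^2-n=\nu\sqrt n$. By Cauchy–Schwarz and $\nu\ge1$,

$$
\|G\|^2\ge\frac{\nu^2n}{n+\nu\sqrt n}\ge\frac12.
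$$

*Second inequality.* By (2), $\Gamma=GM^T\oplus M^TG$. The residual $\Gamma-(U\oplus V)$ lies in $\mathcal T^\perp=X^{1/2}\mathcal L^\perp X^{1/2}\oplus Z^{1/2}\mathcal LZ^{1/2}$, so

$$
GM^T-U=X^{1/2}RX^{1/2},\qquad M^TG-V=Z^{1/2}QZ^{1/2}
$$

for some $R\in\mathcal L^\perp$ and $Q\in\mathcal L$. Multiply the first equation by $N$ on the right and the second by $N$ on the left. Taking the inner product of the results gives

$$
\langle G-UN,\;G-NV\rangle=\rho^{-1}\langle X^{1/2}RZ^{-1/2},\;X^{-1/2}QZ^{1/2}\rangle=\rho^{-1}\,\mathbf{Tr}\,RQ=0.
$$

Therefore

$$
\|UN\|^2+\|NV\|^2-\|G\|^2=\|G-UN-NV\|^2-2\langle G-UN,\;G-NV\rangle\ge0.
$$

*Third inequality.* Since $NM^T=I$, we have $\|UG\|^2=\|UM\|^2-2\|U\|^2+\|UN\|^2$. Hence

$$
\|UN\|^2\le2\|U\|^2+\|UG\|^2\le\|U\|^2\left(2+\|G\|^2\right).
$$

Expanding $\|GV\|^2$ with $M^TN=I$ gives $\|NV\|^2\le\|V\|^2(2+\|G\|^2)$ in the same way. Adding the two bounds completes (1).

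By (1), $\|G\|^2\le\eta^2(2+\|G\|^2)\le5\eta^2\|G\|^2$, so $\eta\ge1/\sqrt5$. Finally, every $H\in\mathcal T$ satisfies $\langle H,\Gamma\rangle=\langle H,U\oplus V\rangle\le\eta\|H\|$, with equality at $H=U\oplus V$. By (3), the largest slope is $\eta$, and $\delta W^N$ attains it. $\square$

### A.2 Proof of Theorem 3

Let $H$ be $W^{-1/2}\delta W\,W^{-1/2}$ divided by its norm, and let $s=\theta/(1+\theta)$. Then $\|H\|=1$, $\langle H,\Gamma\rangle\ge\theta$, and

$$
W_+=W^{1/2}(I-sH)W^{1/2}.
$$

The eigenvalues of $H$ lie in $[-1,1]$ and $s<1$, so $W_+>0$.

Since $\langle\delta X,\delta Z\rangle=0$, the new gap satisfies $\rho\langle X_+,Z_+\rangle=\bar n-s\langle H,\Gamma+I\rangle$. The inequality $\log t\le t-1$ gives

$$
\bar n\log\frac{\langle X_+,Z_+\rangle}{\langle X,Z\rangle}\le-s\langle H,\Gamma+I\rangle\le-s\theta-s\,\mathbf{Tr}\,H.
$$

For $j\ge2$ we have $\mathbf{Tr}\,H^j\le\mathbf{Tr}\,H^2=1$, and so

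$$
-\log\det(I-sH)=\sum_{j\ge1}\frac{s^j}{j}\,\mathbf{Tr}\,H^j\le s\,\mathbf{Tr}\,H-s-\log(1-s).
$$

The sum of these two estimates is

$$
\phi(W_+)-\phi(W)\le-s(1+\theta)-\log(1-s)=-\theta+\log(1+\theta).\qquad\square
$$
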